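# On the complexity of relational credal networks with shared interval-valued parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a coupled relational credal network, all groundings of a root relation share one probability value, which is known to lie in an interval. For a fixed network in function-free first-order logic and an explicitly listed domain, Cozman and Mauá showed that inference is PP-complete if the intervals are replaced by finite sets. They left the interval-valued problem open. We show that it is PP-complete as well, even when the input imposes any Boolean combination of polynomial constraints on the shared values. The proof shows that the existential theory of the reals with summation, restricted to a fixed number of real variables, belongs to PP. In the same setting, inference is $\mathsf{NP}^{\mathsf{PP}}$-complete when coupled and decoupled relations are mixed, and $\exists\mathbb{R}^{\Sigma}$-complete when a relation may be coupled in only some of its arguments.

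*Keywords:* Credal networks; Function-free first-order logic; Counting complexity; Real algebraic geometry

## 1. Introduction

A relational credal network describes many random variables through a few logical definitions and probability intervals. An assessment such as $\mathbb{P}(X(\mathsf{x})=1)\in[1/4,3/4]$ has two natural readings. In the *decoupled* reading, each individual has its own probability in the interval. In the *coupled* reading, all individuals have the same unknown probability.

Cozman and Mauá [6] studied the *query complexity* of both readings. Here the network is fixed and written in function-free first-order logic, and the domain is listed in the input. They proved that decoupled inference is $\mathsf{NP}^{\mathsf{PP}}$-complete [6, Theorem 14]. For coupled inference they proved PP-completeness after replacing each interval by a finite set [6, Theorem 19]. Their argument enumerates the possible values, so it does not apply to intervals, where optimal values may be irrational and vary with the input.

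Our main result, Theorem 9, removes the restriction to finite sets. Query complexity is PP-complete for coupled networks with intervals, and it remains so when the input includes polynomial constraints on the shared values. Thus exact optimization over a continuum of relational Bayesian networks reduces to one threshold inference in one Bayesian network.

We then classify query complexity according to the kinds of sharing that are allowed (Theorem 10). The classification has three cases and contains both theorems mentioned above. Finally, we let the network be part of the input. Coupled inference is then PSPACE-complete for bounded arity and listed domains, and PEXP-complete if either restriction is dropped (Theorem 11).

Section 2 collects background, and Section 3 describes parameter sharing and related work. Section 4 shows how to handle real variables within PP. Section 5 applies this to credal networks, and Section 6 concludes.

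## 2. Background: credal networks, complexity theory, and some real algebra

### 2.1. Relational credal networks

We use the framework of Ref. [6]. A *relational credal network* is a directed acyclic graph whose nodes are relations. Each non-root $X$ has a *definition axiom*
$$X(\mathsf{x}_1,\dots,\mathsf{x}_r)\Leftrightarrow\phi(\mathsf{x}_1,\dots,\mathsf{x}_r),$$
where $\phi$ is a formula over the parents of $X$ in function-free first-order logic with equality (FFFO). Each root $X$ has an assessment
$$\mathbb{P}(X(\mathsf{x}_1,\dots,\mathsf{x}_r)=1)\in[\alpha,\beta],$$
with rational $0\le\alpha\le\beta\le1$. We call the root *imprecise* if $\alpha<\beta$.

Over a finite domain, quantifiers expand into conjunctions and disjunctions. The resulting *grounded network* is a Boolean circuit that computes all ground atoms from the ground root atoms. Once their probabilities are selected, the ground root atoms are independent. The credal set of the network is the convex hull of the distributions given by all admissible selections (Section 3.1).

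An *inference* takes a rational $\gamma$ and two conjunctions $Q$ and $\mathbf{E}$ of assignments to ground atoms. It asks whether
$$\overline{\mathbb{P}}(\mathbf{E})>0\quad\text{and}\quad\overline{\mathbb{P}}(Q|\mathbf{E})>\gamma.\tag{1}$$
The upper conditional probability is a supremum over the members of the credal set with $\mathbb{P}(\mathbf{E})>0$.

We write $\mathsf{INF}(\mathsf{FFFO})$ when the network is part of the input, and $\mathsf{QINF}(\mathsf{FFFO})$ when it is fixed. In the latter case, completeness for a class means membership for every network and hardness for some network. The domain is an explicit list unless stated otherwise.

### 2.2. Complexity theory

A language is in PP if some nondeterministic polynomial-time machine accepts on more than half of its paths exactly for the strings in the language. The class PEXP is defined likewise with time $2^{n^{O(1)}}$. Hardness refers to polynomial-time many-one reductions.

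We use a theorem of Fortnow and Reingold [9]: *PP is closed under polynomial-time truth-table reductions.* That is, a language is in PP if it can be decided in polynomial time with nonadaptive queries to a language in PP.

A *term* is a tree whose leaves are variables or the constants $0,1,-1$. Its internal nodes are binary additions, binary multiplications, and unary summations $\sum_{e\in\{0,1\}}$, which bind the variable $e$. Its *size* is its number of nodes. A term without free variables is *closed*.

By induction, a term of size $n$ denotes an integer polynomial of degree at most $n$, and the absolute values of its coefficients add up to at most $2^n$. An integer with $b$ bits has a term of size $O(b)$.

A *$\Sigma$-sentence* has the form $\exists x\in\mathbb{R}^k:\Phi(x)$, where $\Phi$ is a Boolean formula over inequalities between terms. We say that it has $k$ *real variables*; summation variables are not counted. The class $\exists\mathbb{R}^{\Sigma}$ consists of the problems that reduce to deciding such sentences [4]. It contains $\mathsf{NP}^{\mathsf{PP}}$ and the class $\exists\mathbb{R}$ defined without summation, and it is contained in PSPACE.

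### 2.3. Real algebra

We need three published results. The *signature* of a real symmetric matrix is its number of positive eigenvalues minus its number of negative eigenvalues.

**(R1) Hermite's theorem** [15; 1, Chapter 4]. Let $I$ be an ideal such that $A=\mathbb{R}[y_1,\dots,y_k]/I$ has a finite basis $b_1,\dots,b_m$ over $\mathbb{R}$. Write $\operatorname{Tr}(p)$ for the trace of multiplication by $p$ on $A$. For every polynomial $q$, the matrix with entries $\operatorname{Tr}(qb_ib_j)$ has signature $\sum_y\operatorname{sgn}q(y)$, where $y$ ranges over the distinct real zeros of $I$.

**(R2) Quantifier elimination** [1, Theorem 14.16]. Take a formula over the reals with one free variable and one block of $k\ge1$ like quantifiers. Suppose its polynomials have degree at most $d$, where $d\ge2$, and integer coefficients of at most $\tau$ bits. Then it is equivalent to a quantifier-free formula whose polynomials have integer coefficients of $\tau d^{O(k)}$ bits.

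**(R3) Sign conditions in small space** [16; 10, Theorem 1]. Take $s$ integer polynomials in $k$ variables, of degree at most $d$, given as dense lists of $\tau$-bit coefficients. The sign vectors that they attain on $\mathbb{R}^k$ can be enumerated in work space $(\log\tau)(k\log(sd))^{O(1)}$.

We use (R2) only through the following standard consequence.

**Lemma 1.** *There is an absolute constant $c_0$ with the following property. Suppose $S\subseteq(0,\infty)$ is nonempty, downward closed in $(0,\infty)$, and defined by a formula as in (R2). Then $2^{-a}\in S$ whenever $a\ge\tau d^{c_0k}$.*

**Proof.** If $S$ is unbounded, there is nothing to prove. Otherwise $\sup S$ is a boundary point of $S$. It is therefore a positive root of a nonzero polynomial in the formula given by (R2). By Cauchy's bound, a nonzero root of an integer polynomial with $b$-bit coefficients has absolute value greater than $2^{-b-1}$. □

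## 3. A framework for parameter sharing

### 3.1. Coupled, decoupled and partially coupled relations

Associate with each imprecise root of arity $r$ a set $J\subseteq\{1,\dots,r\}$. Two of its groundings share a *parameter*, which is their common probability, exactly when their arguments agree at the positions in $J$. We call the relation:

- *coupled* if $J$ is empty;
- *decoupled* if $J=\{1,\dots,r\}$ and $r\ge1$;
- *partially coupled* otherwise.

For instance, let $X(\mathsf{x},\mathsf{y})$ be the outcome of toss $\mathsf{y}$ of coin $\mathsf{x}$. Then $J=\{1\}$ says that each coin has its own bias, which is the same in all of its tosses.

A network is *coupled* if all its imprecise roots are coupled. Coupled networks, and networks in which no parameter is shared, are the two cases defined in Ref. [6].

We also let the input contain a *constraint*: a Boolean formula over inequalities between terms in the parameters of the coupled relations. Examples are $\theta_1\le\theta_2$ and $\theta_1=\theta_2\theta_3$. A finite set of rational values is expressed by a disjunction of equalities, so the finite-set model of Ref. [6] is a special case.

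Let $\Theta$ be the set of parameter vectors that satisfy the intervals and the constraint, and let $\mathbb{P}_\theta$ be the distribution given by $\theta$. If $\Theta$ is empty, the answer to an inference is NO.

A distribution satisfies $\mathbb{P}(\mathbf{E})>0$ and $\mathbb{P}(Q|\mathbf{E})>\gamma$ iff $\mathbb{P}(Q,\mathbf{E})-\gamma\mathbb{P}(\mathbf{E})>0$. This last expression is linear in $\mathbb{P}$, so taking the convex hull has no effect. Hence (1) is equivalent to
$$\exists\theta\in\Theta:\quad\mathbb{P}_\theta(Q,\mathbf{E})-\gamma\,\mathbb{P}_\theta(\mathbf{E})>0.\tag{2}$$

Endpoints of intervals do not suffice to decide (2) [6, Example 12]. In fact, no fixed finite set of values does.

**Example 2.** A governor decides whom to pardon among $N\ge3$ prisoners by tossing the same coin once for each. Let $X(\mathsf{x})$ mean that $\mathsf{x}$ is pardoned, with $X$ coupled and assessed by $[0,1]$. The axiom
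$$Y\Leftrightarrow\exists\mathsf{x}\,\exists\mathsf{y}:\Big(X(\mathsf{x})\wedge X(\mathsf{y})\wedge\forall\mathsf{z}:\big(X(\mathsf{z})\to(\mathsf{z}=\mathsf{x}\vee\mathsf{z}=\mathsf{y})\big)\Big)$$
says that one or two prisoners are pardoned. We have
$$\frac{d}{d\theta}\mathbb{P}_\theta(Y=1)=N(1-\theta)^{N-3}\left((1-\theta)^2-\binom{N-1}{2}\theta^2\right).$$
The unique maximizer is $\theta=1/\big(1+\binom{N-1}{2}^{1/2}\big)$, which is different for every $N$. For $N=4$ it is $(\sqrt3-1)/2$, and $\overline{\mathbb{P}}(Y=1)=3\sqrt3-9/2$. □

### 3.2. Related literature

Membership in PP for coupled intervals was anticipated in the conference version [5] of Ref. [6]. The journal version reports that this earlier treatment had to be reworked because endpoints do not suffice [6, footnote 6], and it proves membership only for finite sets. Kwisthout and van der Gaag [11] state a related PP bound for tuning a bounded number of tables of bounded indegree. There, parameters are not shared among a growing number of variables.

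Standard tools put the coupled query problem in $\mathsf{P}^{\mathsf{PP}}$: compute all coefficients in (2) with a counting oracle, then run a decision procedure for the reals in fixed dimension. This does not settle the complexity. The class $\mathsf{P}^{\mathsf{PP}}$ contains the polynomial hierarchy [19], whereas relative to some oracle PP does not even contain $\mathsf{P}^{\mathsf{NP}}$ [2]. Our reduction never computes the coefficients. It asks only for signs of polynomial expressions in them, and it asks for all these signs at once.

Recent work places $\exists\mathbb{R}$ in the counting hierarchy [12, 14], and indeed in its fourth level [12]. Those results allow arbitrarily many real variables. We fix their number, allow exponential sums, and obtain the first level.

Several of our ingredients are borrowed. The closure properties of terms follow Valiant [20] and Fenner, Fortnow and Kurtz [8]. Deforming a polynomial by a sum of even powers is part of the critical point method [1]. The rational approximation in Theorem 7 goes back to Newman [13], in the form used by Beigel, Reingold and Spielman [3]. These last two devices also appear in Ref. [12].

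## 4. Real variables within PP

### 4.1. Calculating with terms

**Lemma 3.** *Each of the following can be constructed in polynomial time:*

*(a) from a Boolean circuit $C$, a term $[C]$ that agrees with $C$ on Boolean inputs;*

*(b) from a term $T$ and a monomial in its free variables, a closed term equal to the coefficient of that monomial in $T$;*

*(c) from a square matrix $A$ of terms and an integer $L\ge1$ in unary, terms for $\det A$ and for the entries of $A^L$;*

*(d) from a term $T(x)$, a term $T^h(w,x)$ and an integer $r\ge0$ such that $T^h(w,x)=w^rT(x/w)$ for $w\ne0$.*

**Proof.** (a) Assume that all gates are binary NAND gates. For each gate introduce a summation variable $v$ and a factor $1-(v-1+v'v'')^2$, where $v',v''$ are the variables of its inputs. Multiply these factors by the output variable, and sum over all gate variables. Only the correct evaluation of the circuit contributes.

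(b) Replace the $m$ occurrences of free variables in $T$ by distinct variables $u_1,\dots,u_m$. The new term $T^\circ$ has degree at most one in each $u_l$, by induction on the tree. By inclusion–exclusion, the coefficient of $\prod_{l\in S}u_l$ in $T^\circ$ is
$$\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\,T^\circ(\mathbf{1}_{S'}).$$
Add these coefficients over all $S$ that yield the given monomial when the original variables are restored. The result is a sum, over the $2m$ bits encoding $S$ and $S'$, of $T^\circ(\mathbf{1}_{S'})$ times a polynomial-time computable weight in $\{-1,0,1\}$. The weight is a difference of two Boolean circuits, so (a) applies.

(c) Let $A$ have order $m$. For tuples of bits $i,j$ that encode indices, write out in full the term
$$A\langle i,j\rangle=\sum_{a,b=1}^m[i=a\wedge j=b]\,A_{ab}.$$
It vanishes when an index is out of range. Then
$$(A^L)_{i_0i_L}=\sum_{i_1,\dots,i_{L-1}}\prod_{l=1}^LA\langle i_{l-1},i_l\rangle,\qquad\det A=\sum_{j_1,\dots,j_m}\epsilon(j_1,\dots,j_m)\prod_{a=1}^mA\langle a,j_a\rangle.$$
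Here $\epsilon$ is the sign of its argument if that is a permutation, and zero otherwise. It has a term by (a). Both outer sums run over polynomially many bits.

(d) Assign exponent 1 to free variables, and exponent 0 to constants and summation variables. Exponents add at products and are unchanged by summations. At an addition, multiply the operand of smaller exponent by the power of $w$ that makes the exponents equal. No exponent exceeds the size of $T$. □

**Lemma 4.** *From a term $T(\theta_1,\dots,\theta_k)$ of size $n$, one can construct in polynomial time a Boolean circuit with the following property. Its inputs are independent bits, each labeled either as fair or as having probability $\theta_i$ for some $i$. Its output $\chi$, read as $+1$ for true and $-1$ for false, has expectation $2^{-n}T(\theta)$ for every $\theta\in[0,1]^k$.*

**Proof.** We can *halve* the expectation of an output: a fresh fair bit decides whether to keep the output or replace it by a fair sign. We proceed by induction on subterms, conditioning on the wires that hold the enclosing summation variables.

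For a constant $\pm1$, output that sign, and for $0$ output a fair sign. For an occurrence of $\theta_i$, take a fresh bit of probability $\theta_i$; output $+1$ if the bit is true, and a fair sign otherwise. For a summation variable, do the same with the wire that holds it. In all these cases, halve once.

For a product, multiply the outputs of the two subcircuits and halve. The subcircuits use disjoint fresh bits, so their expectations multiply. For an addition of terms of sizes $n_1$ and $n_2$, halve the first output $n_2$ times and the second $n_1$ times, and choose between them with a fair bit. For a summation, supply a fresh fair bit as the summation variable. The circuit has size $O(n^2)$. □

In particular, positivity of closed terms is in PP. Define a *test* to be a list of closed terms $T_1,\dots,T_m$ together with a Boolean circuit on $m$ inputs. The test *succeeds* if the circuit accepts the truth values of $T_1>0,\dots,T_m>0$. The Fortnow–Reingold theorem gives:

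**Corollary 5.** *The set of successful tests is in* PP.

### 4.2. One strict inequality

**Lemma 6.** *Let $G(\theta_1,\dots,\theta_k)$ be a term of size at most $n$, where $n\ge2$ and $1\le k\le n$. In time $n^{O(k)}$ one can construct a test that succeeds iff $G(\theta)>0$ for some $\theta\in[0,1]^k$.*

**Proof.** *Step 1: removing the boundary.* Write $G=\sum_\mu G_\mu\theta^\mu$, with $\mu\in\{0,\dots,n\}^k$, and set
$$g(y)=\sum_\mu G_\mu\prod_{i=1}^k(1+y_i^2)^{n-\mu_i}.$$
Then $g(y)$ has the sign of $G$ at the point with coordinates $\theta_i=1/(1+y_i^2)$. These points are dense in the cube. So $G$ is positive somewhere on the cube iff $g$ is positive somewhere on $\mathbb{R}^k$. Put $D=2nk+1$, so that $D$ is odd and $\deg g<D$.

*Step 2: passing to critical points.* For $t>0$, let
$$h_t(y)=t\,g(y)-\frac{1}{D+1}\sum_{i=1}^ky_i^{D+1}.$$
Its critical points are the real solutions of
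$$y_i^D-t\,\partial_ig(y)=0\qquad(i=1,\dots,k).\tag{3}$$
Let $\nu(t)$ be the number of these points at which $g>0$.

If $g\le0$ everywhere, then $\nu(t)=0$ for all $t$. Suppose instead that $g(y^*)>0$. For all large $t$ we have $h_t(y^*)>0$. Since $h_t$ tends to $-\infty$ at infinity, it attains a positive maximum at a critical point, and there $tg\ge h_t>0$. It therefore suffices to decide whether $\nu(t)>0$ for all large $t$.

*Step 3: counting through signatures.* In any monomial order that refines total degree, the polynomials in (3) have the pairwise coprime leading monomials $y_i^D$. Hence they form a Gröbner basis. For every $t$, the quotient by their ideal has the basis
$$\{y^\sigma:\sigma\in B\},\qquad B=\{0,\dots,D-1\}^k.$$
For $j=1,2$, let $H_j(t)$ be the symmetric matrix with entries $\operatorname{Tr}(g^jy^{\rho+\rho'})$, where $\rho,\rho'\in B$. The quantity $\operatorname{sgn}g+\operatorname{sgn}g^2$ is 2 where $g>0$ and is 0 elsewhere. So (R1) gives
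$$2\nu(t)=\operatorname{signature}H_1(t)+\operatorname{signature}H_2(t).\tag{4}$$

*Step 4: a formula for the traces.* Put $L=(3k+2)D$. Define a linear map $R(t)$ on the polynomials in $y$ of degree at most $L$ as follows. It fixes $y^\mu$ if $\mu\in B$. Otherwise it takes the least $i$ with $\mu_i\ge D$, and replaces a factor $y_i^D$ of $y^\mu$ by $t\,\partial_ig$.

This map preserves classes modulo (3), and each replacement lowers the degree. Hence $R(t)^L$ sends each polynomial to its expression in the basis. Identify $R(t)$ with its matrix on monomials, with columns indexing inputs, and write $(g^j)_\mu$ for the coefficient of $y^\mu$ in $g^j$. Then
$$H_j(t)_{\rho,\rho'}=\sum_{\sigma\in B}\ \sum_{|\mu|\le2D}(g^j)_\mu\,\big(R(t)^L\big)_{\sigma,\ \mu+\rho+\rho'+\sigma}.\tag{5}$$
All indices here have total degree at most $L$. In particular, the entries of $H_j(t)$ are integer polynomials in $t$ of degree at most $L$.

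*Step 5: the test.* Expand
$$\det(zI-H_j(t))=\sum_{a=0}^{D^k}\ \sum_{b=0}^{LD^k}c_{j,a,b}\,z^at^b.$$
For all large $t$, the coefficient of $z^a$ has the sign of the nonzero $c_{j,a,b}$ with largest $b$. It is zero if there is no such $b$.

The characteristic polynomial of a real symmetric matrix has only real roots, so Descartes' rule of signs is exact for it. The number of positive eigenvalues is the number of sign changes in its coefficients. The number of negative eigenvalues is obtained in the same way after replacing $z$ by $-z$.

By (4), the signs of the integers $c_{j,a,b}$ thus determine the eventual value of $\nu(t)$, in time polynomial in the number of these integers. Our test consists of terms for all $\pm c_{j,a,b}$, and a circuit that checks whether this eventual value is positive.

*Step 6: running time.* Since $k\le n$, every index set above has $n^{O(k)}$ elements. Lemma 3(b) gives terms for the $G_\mu$, and hence for $g$. A second application gives the coefficients of $g$ and $g^2$, and hence the entries of $R(t)$, with $t$ a free variable. Lemma 3(c) and (5) give the entries of $H_j(t)$. Lemma 3(c) then gives the determinants, and Lemma 3(b) gives the $c_{j,a,b}$. The number of stages is an absolute constant, and each stage takes polynomial time on data of size $n^{O(k)}$. □

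### 4.3. Arbitrary constraints

A constraint may define a set with empty interior, or a set with no rational points. We handle this by thickening the set slightly and then merging all inequalities into one.

**Theorem 7.** *Given a $\Sigma$-sentence of length $n$ with $k\ge1$ real variables, one can construct in time $n^{O(k^2)}$ a test that succeeds iff the sentence is true. In particular, for every fixed $k$, deciding such sentences is in* PP.

**Proof.** Push negations into the inequalities. The quantifier-free part becomes a monotone Boolean formula $\Psi$ applied to $s\ge1$ atoms, each of the form $p_j>0$ or $p_j\ge0$. Its length is $O(n)$.

*Step 1: compactness.* For $\delta>0$, replace each strict atom $p_j>0$ by $p_j\ge\delta$, and require $|\delta x_i|\le1$ for all $i$. The set of $\delta$ for which these conditions are satisfiable is downward closed. It is nonempty iff the sentence is true. By Lemma 1, it suffices to consider $\delta=2^{-a}$ for an integer $a=n^{O(k)}$.

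Substitute $x_i=2^a(2\theta_i-1)$. Let $q_j(\theta)$ be the result of this substitution in $2^ap_j-1$ for a strict atom, and in $p_j$ otherwise. Each $q_j$ has degree $O(n)$ and size $n^{O(k)}$. For $\varepsilon\ge0$, put
$$K_\varepsilon=\{\theta\in[0,1]^k:\Psi(q_1(\theta)\ge-\varepsilon,\dots,q_s(\theta)\ge-\varepsilon)\}.$$
The sentence is true iff $K_0\ne\emptyset$.

*Step 2: a gap.* The sets $K_\varepsilon$ are compact and nested, and $\bigcap_{\varepsilon>0}K_\varepsilon=K_0$. So if $K_0$ is empty, then $K_\varepsilon$ is empty for some $\varepsilon>0$. Apply Lemma 1 to $\{\varepsilon>0:K_\varepsilon=\emptyset\}$. We obtain an integer $b=n^{O(k)}$ such that
$$K_0=\emptyset\quad\Longrightarrow\quad K_{2^{-b}}=\emptyset.\tag{6}$$
Set $r_j=2^{b+1}q_j+1$. Then $q_j\ge0$ implies $r_j\ge1$, while $q_j<-2^{-b}$ implies $r_j<-1$. Let $c=n^{O(k)}$ bound the sizes of the terms $r_j$, so that $|r_j|\le2^c$ on the cube.

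*Step 3: one inequality.* Define
$$U(y)=\prod_{i=0}^c(y+2^i)^{2s},\qquad\lambda(y)=\frac{U(y)}{U(y)+U(-y)}.$$
The denominator is positive on $\mathbb{R}$, and $0\le\lambda\le1$.

For $1\le y\le2^c$, every ratio $|y-2^i|/(y+2^i)$ is at most 1. The ratio with $2^i\le y<2^{i+1}$ is at most $1/3$. Hence
$$\lambda(y)\ge1-9^{-s}\quad\text{and}\quad\lambda(-y)\le9^{-s}\qquad(1\le y\le2^c).\tag{7}$$
Now consider the following term, which has size $n^{O(k)}$:
$$G(\theta)=\sum_{e\in\{0,1\}^s}\big(2[\Psi](e)-1\big)\prod_{j=1}^s\Big(e_jU(r_j(\theta))+(1-e_j)U(-r_j(\theta))\Big).$$
Draw independent bits $e_j$ with probabilities $\lambda(r_j(\theta))$. Dividing $G(\theta)$ by the positive number $\prod_j\big(U(r_j(\theta))+U(-r_j(\theta))\big)$ gives $2\Pr(\Psi(e)=1)-1$.

Suppose $\theta\in K_0$. By (7), with probability at least $1-s9^{-s}>1/2$, we have $e_j=1$ for every $j$ with $q_j(\theta)\ge0$. In that event $\Psi(e)=1$, by monotonicity. So $G(\theta)>0$.

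Suppose instead that $K_0=\emptyset$, and take any $\theta$ in the cube. With probability greater than $1/2$, we have $e_j=0$ for every $j$ with $q_j(\theta)<-2^{-b}$. In that event $\Psi(e)=0$, by (6) and monotonicity. So $G(\theta)<0$.

Thus the sentence is true iff $G$ is positive somewhere on the cube. Lemma 6 produces the test in time $(n^{O(k)})^{O(k)}=n^{O(k^2)}$. The last assertion follows from Corollary 5. □

## 5. The complexity of shared parameters

We first express inferences through terms.

**Lemma 8.** *One can construct a term $F(\theta)$ equal to a positive constant times $\mathbb{P}_\theta(Q,\mathbf{E})-\gamma\mathbb{P}_\theta(\mathbf{E})$, in time polynomial in the sizes of the input and of the grounded network.*

**Proof.** Write $\gamma=u/v$ with integers $u$ and $v>0$. Introduce a bit $e_A$ for each ground root atom $A$. If $A$ has parameter $\theta_i$, let
$$w_A=e_A\theta_i+(1-e_A)(1-\theta_i).$$
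If $A$ has a precise probability $c/d$, with integers $c$ and $d>0$, let $w_A=e_Ac+(1-e_A)(d-c)$.

The grounded network provides circuits for the events $Q\wedge\mathbf{E}$ and $\mathbf{E}$. Using Lemma 3(a), take
$$F(\theta)=\sum_e\big(v\,[Q\wedge\mathbf{E}](e)-u\,[\mathbf{E}](e)\big)\prod_Aw_A.\tag{8}$$
The positive constant is $v$ times the product of the denominators $d$. □

We can now prove the main result.

**Theorem 9.** $\mathsf{QINF}(\mathsf{FFFO})$ *is* PP-*complete for coupled credal networks with interval-valued assessments. Membership holds even when the intervals, and a constraint on the parameters, are part of the input.*

**Proof.** *Membership.* A fixed network has a grounding of polynomial size. Being coupled, it has at most one parameter per root relation. By (2) and Lemma 8, the answer is YES iff
$$\exists\theta:\quad\theta\in\Theta\ \wedge\ F(\theta)>0.\tag{9}$$
This is a $\Sigma$-sentence with a fixed number of real variables, and it can be constructed in polynomial time. Theorem 7 applies.

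*Hardness.* This is known already for point-valued assessments [6, proof of Theorem 19]. □

With the other kinds of sharing, the number of parameters grows with the domain. We obtain the following classification.

**Theorem 10.** *Choose a nonempty subset of the three kinds of relations in Section 3.1, and consider the networks whose imprecise roots are of the chosen kinds. With or without constraints on the coupled parameters,* $\mathsf{QINF}(\mathsf{FFFO})$ *is:*

1. PP-*complete, if only coupled relations are allowed;*
2. $\mathsf{NP}^{\mathsf{PP}}$-*complete, if decoupled relations are allowed and partially coupled ones are not;*
3. $\exists\mathbb{R}^{\Sigma}$-*complete, if partially coupled relations are allowed.*

*Hardness in the last case holds with a single imprecise relation, which is binary, and with $\gamma=1/2$.*

The hardness proof for the last case turns an equation into a strict inequality by approximate repeated squaring. For $\exists\mathbb{R}$, reductions to a single strict inequality are due to Ouaknine and Worrell (see [17, entry A3]) and to Schaefer and Štefankovič [18].

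**Proof.** The first case is Theorem 9.

In the second case, hardness is [6, Theorem 14]. For membership, note that a decoupled parameter occurs in only one factor $w_A$ of (8), so $F$ is affine in it. These parameters can therefore be moved to endpoints of their intervals, one at a time, without decreasing $F$. Guess the endpoints and treat them as precise probabilities in (8). A fixed number of parameters remain, so by Theorem 7 one PP query finishes the computation.

In the third case, membership follows because (9) is still a $\Sigma$-sentence of polynomial length. For hardness, we start from an arbitrary $\Sigma$-sentence, with its negations pushed into the inequalities.

*Step 1: one equation.* Introduce a real variable $v_\psi$ for each subformula $\psi$ of the quantifier-free part, and a real variable $u_\psi$ for each atom. Impose
$$v_\psi=\begin{cases}p-u_\psi^2&\text{if $\psi$ is }p\ge0,\\ p\,u_\psi^2-1&\text{if $\psi$ is }p>0,\\ v_{\psi'}v_{\psi''}&\text{if $\psi$ is }\psi'\vee\psi'',\\ v_{\psi'}^2+v_{\psi''}^2&\text{if $\psi$ is }\psi'\wedge\psi''.\end{cases}$$
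Require also that the variable of the whole formula be zero.

By induction, $v_\psi=0$ implies that $\psi$ holds. Conversely, for any values of the original variables, the $u_\psi$ can be chosen so that $v_\psi=0$ for every true subformula. Let $P(x)$ be the sum of the squared differences between the two sides of all these equations, where $x$ now lists all real variables. Then $P$ is a term of polynomial size $m$, and it has a real zero iff the sentence is true.

*Step 2: a bounded domain.* Put $\zeta_i=4^{-2^i}$, so that $\zeta_0=1/4$ and $\zeta_i=\zeta_{i-1}^2$. Apply Lemma 1 to the set of $\delta>0$ such that $P$ has a zero with all $|\delta x_i|\le1$. The exponent given by the lemma is $m^{O(m)}$. So for a polynomially bounded $a\ge1$, if $P$ has a zero, then it has one with all $|\zeta_ax_i|\le1$.

Using Lemma 3(d), define
$$V(x,w)=P^h(w_a,x)^2+\sum_{i=1}^a(w_i-w_{i-1}^2)^2,$$
where $w_0=1/4$, the other $w_i$ range over $[0,1/4]$, and the $x_i$ range over $[-1,1]$. The second summand vanishes exactly when $w_i=\zeta_i$ for all $i$. Thus $V$ has a zero on this box iff the sentence is true.

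If $V$ has no zero, its minimum is positive. Clear denominators and apply Lemma 1 to the set of positive lower bounds for $V$ on the box. For a polynomially bounded $b\ge1$, we find that $V\ge\zeta_b$ on the box whenever the sentence is false.

*Step 3: a strict inequality.* For $z_0=1/4$ and $z_1,\dots,z_b\in[0,1/4]$, set
$$\eta_i=z_i-z_{i-1}^2,\qquad W(z)=z_b^2-3\sum_{i=1}^b\eta_i^2.$$
At $z_i=\zeta_i$ we have $W=\zeta_b^2>0$.

For arbitrary $z$ in the box, $|z_i-\zeta_i|\le|\eta_i|+\frac12|z_{i-1}-\zeta_{i-1}|$. Iterating this bound and applying the Cauchy–Schwarz inequality gives $(z_b-\zeta_b)^2\le\frac43\sum_i\eta_i^2$. Consequently,
$$W(z)\le2\zeta_b^2+2(z_b-\zeta_b)^2-3\sum_i\eta_i^2\le2\zeta_b^2\le\zeta_b.$$
Hence $W(z)-V(x,w)$ is positive somewhere on the product of the two boxes iff the sentence is true.

Write each variable as $\theta_l/4$ or $(8\theta_l-4)/4$, according to its range, with its own $\theta_l\in[0,1]$. Clear the common denominator 4, including that of $w_0$ and $z_0$, by Lemma 3(d). We obtain in polynomial time a term $T(\theta_1,\dots,\theta_k)$ that is positive somewhere on $[0,1]^k$ iff the sentence is true.

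*Step 4: the fixed network.* Take a root $X(\mathsf{x},\mathsf{y})$ with interval $[0,1]$ and $J=\{1\}$, so that $X(i,j)$ has probability $\theta_i$. Take unary roots $\mathsf{val},\mathsf{gate}$ and binary roots $\mathsf{feeds},\mathsf{samples}$, all with probability $1/2$. Add the axiom
$$\begin{aligned}\mathsf{ok}\Leftrightarrow{}&\forall\mathsf{y}:\Big(\mathsf{gate}(\mathsf{y})\to\big(\mathsf{val}(\mathsf{y})\leftrightarrow\exists\mathsf{x}:(\mathsf{feeds}(\mathsf{x},\mathsf{y})\wedge\neg\mathsf{val}(\mathsf{x}))\big)\Big)\\&\wedge\ \forall\mathsf{x}\,\forall\mathsf{y}:\Big(\mathsf{samples}(\mathsf{x},\mathsf{y})\to\big(\mathsf{val}(\mathsf{y})\leftrightarrow X(\mathsf{x},\mathsf{y})\big)\Big).\end{aligned}$$

Build the circuit of Lemma 4 for $T$, using NAND gates, and number its nodes from 1. Let the domain be $\{1,\dots,N\}$, where $N$ is the larger of $k$ and the number of nodes. The evidence $\mathbf{E}$ sets $\mathsf{ok}$ to true, and it fixes all groundings of three relations:

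- $\mathsf{gate}(j)$ holds iff node $j$ is a gate;
- $\mathsf{feeds}(i,j)$ holds iff there is a wire from node $i$ to node $j$;
- $\mathsf{samples}(i,j)$ holds iff node $j$ is an input of probability $\theta_i$.

Fix the values of $X$, and the values of $\mathsf{val}$ at fair inputs and at unused domain elements. Exactly one assignment to the remaining groundings of $\mathsf{val}$ satisfies $\mathsf{ok}$. Its probability is a positive constant. Thus $\mathbb{P}_\theta(\mathbf{E})>0$, and conditioning on $\mathbf{E}$ does not change the distribution of the values we fixed.

Given $\mathbf{E}$, the groundings of $\mathsf{val}$ at the nodes are therefore distributed as the values of the circuit. For the output node $o$,
$$\mathbb{P}_\theta(\mathsf{val}(o)=1\,|\,\mathbf{E})=\tfrac12\big(1+2^{-n}T(\theta)\big),$$
where $n$ is the size of $T$. So $\overline{\mathbb{P}}(\mathsf{val}(o)=1|\mathbf{E})>1/2$ iff the sentence is true. □

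We finish by letting the network vary. The first part of the next theorem extends [6, Theorem 18] from finite sets to intervals, by a direct use of (R3). The second part relies on the explicit dependence on $k$ in Theorem 7.

**Theorem 11.** *For coupled credal networks with interval-valued assessments, with or without constraints,* $\mathsf{INF}(\mathsf{FFFO})$ *is:*

1. PSPACE-*complete, if arities are bounded by a positive constant and the domain is listed;*
2. PEXP-*complete, if arities are unbounded, whether the domain is listed or is given by its size in binary.*

*With the domain size in binary,* PEXP-*hardness holds even for a fixed network.*

**Proof.** All lower bounds are known for point-valued assessments. For PSPACE, see the proof of [6, Theorem 13]. Ref. [7] shows that inference in relational Bayesian networks over FFFO is PEXP-hard with unbounded arity under either encoding of the domain. It also shows PEXP-hardness for a fixed network under the binary encoding.

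*Membership in PSPACE.* There are polynomially many ground atoms. So the polynomial $F$ in (8) has polynomially many variables, polynomial degree, and coefficients of polynomial length.

Any one coefficient can be computed in polynomial space. Run through the assignments $e$, and evaluate the definition axioms in topological order by first-order model checking. For each $e$, the product $\prod_Aw_A$ is an integer times $\prod_i\theta_i^{a_i}(1-\theta_i)^{b_i}$, so its contribution is given by the binomial theorem. Coefficients of the polynomials in the constraint are also computable in polynomial space, by evaluating the closed terms of Lemma 3(b).

Run the algorithm of (R3) on all polynomials in (9), recomputing each input bit when it is requested. Accept if some attained sign vector satisfies the Boolean formula in (9). This uses polynomial space.

*Membership in PEXP.* Let $m$ be the input length. The domain has at most $2^m$ elements, and each axiom has at most $m$ logical variables. So the grounded network, and hence the sentence (9), has size $2^{m^{O(1)}}$.

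As the network is coupled, the sentence has at most $m$ real variables. Theorem 7 constructs an equivalent test in time
$$\big(2^{m^{O(1)}}\big)^{O(m^2)}=2^{m^{O(1)}}.$$
Running the machine of Corollary 5 on this test is a PEXP computation. □

## 6. Conclusion

For fixed FFFO networks and listed domains, coupled intervals do not raise the complexity of threshold inference above that of point-valued assessments, even under polynomial constraints. Theorem 10 shows where additional complexity comes from. When a growing number of parameters each govern one ground atom, one must search over endpoints, and inference is $\mathsf{NP}^{\mathsf{PP}}$-complete. When a growing number of parameters each govern many ground atoms, inference is $\exists\mathbb{R}^{\Sigma}$-complete.

Our reduction classifies the problem but is not a practical algorithm, since its exponent grows with the number of imprecise relations. It would be interesting to know whether the exponent $O(k^2)$ in Theorem 7 can be lowered to the $O(k)$ of Lemma 6. It also remains to determine which fragments of FFFO, in particular which description logics, still exhibit all three cases of Theorem 10.
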